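# The Exact Sample Cost of Differentially Private Significance Tests for Regression Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who may not see confidential data can still learn whether a regression coefficient is significant, provided the answer is differentially private. How many observations does this protection cost? We determine this number asymptotically, including its leading constant, for Gaussian linear models with light-tailed designs. Relative to the ordinary $t$-test, the best $\epsilon$-differentially private test loses $(4+o(1))\log n/\sinh^2(\epsilon/2)$ of its $n$ observations in a balanced two-group design, and $(2+o(1))\log^2 n/\sinh^2(\epsilon/2)$ with Gaussian predictors. Releasing a p-value costs strictly more than releasing a decision, and we find that constant too. Our algorithms take polynomial time, need no bounds on data or parameters, and control the type I error for every design.

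## 1 Introduction

Agencies that hold confidential records often let researchers work only with synthetic data or perturbed output. A researcher who finds an interesting effect then wants to know whether it is significant in the real data. A verification server can answer under differential privacy, but the answer must be noisy, and noise lowers power. Both parties need to know how much of this loss is unavoidable.

Barrientos, Reiter, Machanavajjhala and Chen (2019) proposed a test for this purpose. It splits the data into blocks, averages truncated $t$-statistics and adds Laplace noise. Their Theorem 2 bounds the limiting type II error at a fixed alternative. For any fixed tuning parameters this limit is positive, so the test is not consistent.

Here we replace that bound with an exact second-order expansion for a new test, and we prove that the expansion cannot be improved. At a fixed alternative, the type II error vanishes faster than any power of $n$. Uniformly over alternatives, it agrees to second order with that of the nonprivate $t$-test based on $n-d_n$ observations, where

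$$d_n=\frac{2c_n^2}{\sinh^2(\epsilon/2)}$$

and $c_n$, defined in (3), is the typical size of the largest individual score. Thus $d_n$ is the deficiency in the sense of Hodges and Lehmann (1970). No private test has asymptotically smaller deficiency, even if it knows the design, the error variance and the nuisance parameters. For p-values we obtain matching bounds with a strictly larger constant.

The idea is to clip scores computed from the residuals of the full model. The resulting correction to the $t$-statistic is symmetric and independent of it, which makes a second-order analysis possible. To bound the sensitivity on all datasets, we use the interlaced low-leverage subsets of Brown, Hopkins and Smith (2023), which Brown et al. (2024) applied to least squares. We combine them with Lipschitz extension over subsets and with monotonization by a multiple of the sample size (see Raskhodnikova and Smith, 2016; Linder et al., 2025). Unlike in those applications, we cannot lose even a constant factor. Our lower bound is related to the coupling method of Acharya, Sun and Zhang (2018), but works conditionally on the sufficient statistic.

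Earlier work gives validity, first-order efficiency or rates. Kazan et al. (2023) and Peña and Barrientos (2025) control the type I error in finite samples by aggregating blockwise tests. Smith (2011), Avella-Medina (2021) and Alabi and Vadhan (2022) recover nonprivate limiting distributions. The closest results are those of Karwa and Vadhan (2018) for a Gaussian mean, and of Chen, Pasupathy and Awan (2026), who attain asymptotic relative efficiency one for simple and monotone likelihood ratio hypotheses under Gaussian differential privacy. Both determine the privacy term only up to logarithmic factors, whereas in the examples above the entire deficiency is logarithmic. Canonne et al. (2019) find the sample complexity of simple hypotheses up to constants, and Awan and Slavković (2018) find exactly optimal tests for binomial data. Asi, Duchi and Talwar (2025) and Brown et al. (2026) release single coefficients, with emphasis on the dimension. We know of no earlier sharp second-order constant, even for a Gaussian mean.

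Section 2 collects the privacy tools, and Section 3 builds the statistic. Section 4 states the results on level, power and optimality. Section 5 evaluates the cost for common designs, Section 6 selects the clipping level, and Section 7 discusses limitations. The longer proofs are in the appended supplementary material.

## 2 Review of Differential Privacy

Two datasets of size $n$ are neighbors if they differ in one row.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr\{\mathcal A(D)\in E\}\le e^\epsilon\Pr\{\mathcal A(D')\in E\}$ for all neighbors $D,D'$ and all measurable $E$.

Budgets add under adaptive composition, and post-processing is free. If a loss $\ell(k,D)$ changes by at most one between neighbors, then drawing $k$ with probability proportional to $\exp\{-\epsilon\ell(k,D)/2\}$ is $\epsilon$-DP (McSherry and Talwar, 2007).

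We use two noise distributions. Put $b=e^{-\epsilon}$ and $b_*=\{b(1+b)/2\}^{1/3}$. *Geometric noise* (Ghosh, Roughgarden and Sundararajan, 2012) has mass proportional to $b^{|k|}$ at each integer $k$. *Staircase noise* (Geng and Viswanath, 2016) has density proportional to $b^{\lfloor |x|+1-\gamma\rfloor}$, where $\gamma=(b_*-b)/(1-b)$. Their variances are

$$v_{\rm geo}=\frac{2b}{(1-b)^2}=\frac1{2\sinh^2(\epsilon/2)},\qquad v_{\rm st}=\frac{b+b_*^2}{(1-b)^2}.\tag{1}$$

Since $(1+b)/2>\sqrt b$, we have $v_{\rm st}>v_{\rm geo}$. Geng and Viswanath prove that staircase noise satisfies

$$\Pr\{\zeta\in E\}\le e^\epsilon\Pr\{\zeta+r\in E\}\quad\text{for all Borel }E\text{ and all }|r|\le1,\tag{2}$$

and that every real random variable satisfying (2) has $\mathbb E\zeta^2\ge v_{\rm st}$.

## 3 The Differentially Private Test Statistic

The dataset $D=(X,y)$ consists of an $n\times(p+1)$ design and a response vector. Privacy covers entire rows and requires no model. For inference we condition on $X$ and assume $y=X\beta+\sigma Z$ with $Z\sim N(0,I_n)$. We test $H_0:\beta_j=0$ against $\beta_j\neq0$.

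Throughout, $n\ge n_0$, where $n_0$ is an absolute constant that does not depend on $\epsilon$, $p$ or the data. Set $a=\log n$ and $K=\lfloor n^{4/5}/4\rfloor$, and let $[x]_a$ denote the truncation of $x$ to $[-a,a]$.

Call a set $S$ of rows *$k$-regular* if the matrix $[X_S,y_S]$ has full column rank and all its leverages are at most $1/k$. The following is a version of the observations of Brown, Hopkins and Smith (2023).

**Lemma 1.** *Let $k>1$. If a $k$-regular set exists, then one such set contains all the others, and it can be found in polynomial time. Deleting a row from a $k$-regular set leaves a $(k-1)$-regular set. The same holds when regularity is defined using $X$ alone.*

*Proof.* Adding rows increases the Gram matrix and so lowers the existing leverages. Hence unions of $k$-regular sets are $k$-regular. For the same reason, a row whose leverage exceeds $1/k$ in some set belongs to no $k$-regular subset of it. Repeatedly deleting such rows therefore finds the largest $k$-regular set, or ends in rank deficiency if there is none. Finally, deleting a row of leverage at most $1/k$ leaves at least $1-1/k$ times the Gram matrix. The new leverages are thus at most $1/(k-1)$. ∎

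Call $S$ *admissible* if it is $(K/4)$-regular and $|S|\ge3n/4$. The leverages sum to $p+2$, so an admissible set has $\nu=|S|-p-1\ge n/2$. For such a set, let $u$ be the residual of column $j$ of $X_S$ on the other columns, and let $f$ be the residual of $y_S$ on $X_S$, both scaled to unit length. The usual $t$-statistic and the individual scores are

$$t(S)=\sqrt\nu\,\frac{\langle u,y_S\rangle}{\langle f,y_S\rangle},\qquad \xi_i=\sqrt{n\nu}\,u_if_i .$$

Deleting row $i$ changes $t(S)$ by about $-\xi_i/\sqrt n$, so we remove the excess of each large score. For a clipping level $c\ge0$, put $g(\xi)=\operatorname{sign}(\xi)(|\xi|-c-2)_+$ and

$$W(S)=\sum_{i\in S}g(\xi_i),\qquad \tilde t(S)=t(S)-W(S)/\sqrt n .$$

We also shrink toward zero when much clipping occurs. Let $\chi(\xi)=n^{-2(c+1-|\xi|)_+}$. This function equals one for $|\xi|\ge c+1$ and is at most $n^{-2}$ for $|\xi|\le c$. Define

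$$N=\sum_{i\in S}\chi(\xi_i),\qquad Q=\sum_{i\in S}u_i^2\chi(\xi_i),\qquad \Pi=a^2Q+n^{-11/10}N^2,$$

$$F_\pm(S)=\max\{-a,\ \pm[\tilde t(S)]_a-\Pi(S)\}.$$

The first term of $\Pi$ protects the type I error, and the second protects the sensitivity.

**Lemma 2.** *If $S$ and $S\setminus\{i\}$ are admissible, then $|F_\pm(S)-F_\pm(S\setminus\{i\})|\le\delta$, where $\delta=(c+3)/\sqrt n$.*

The proof is in Section S1. To extend the statistic to all datasets, put $V_\pm(S)=F_\pm(S)-\delta(n-|S|)$, and let $S_m$ be the largest $(2K-m)$-regular set. Let $L_\pm(D)$ be the maximum of $-a$ and the numbers

$$V_\pm(S_m)-m/\sqrt n,$$

taken over those $m\in\{0,\dots,K\}$ for which $S_m$ exists and is admissible. Our statistic is

$$T(D)=\operatorname{median}\{L_+(D),\,0,\,-L_-(D)\}.$$

By Lemma 1, it is computable in polynomial time. If the full dataset is $2K$-regular, every $S_m$ contains all rows. In that case $T$ is $[\tilde t]_a$ moved toward zero by at most $\Pi$.

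**Algorithm 1.** Put $\epsilon_1=\epsilon/\log n$ and $\epsilon_2=\epsilon-\epsilon_1$.

1. Choose $c$ by Algorithm 2 of Section 6, which uses only $X$ and is $\epsilon_1$-DP. Compute $T$ and $\Delta=(2c+7)/\sqrt n$.
2. Draw noise $\zeta$ with parameter $\epsilon_2$: staircase if a p-value is requested, geometric if a decision is requested.
3. Let $G(x)=\Pr\{|t_0+\Delta\zeta_0|>x\}+\exp(-n^{1/6})$. Here $\zeta_0$ has the law of $\zeta$, and $t_0$ is an independent Student variable with $\lfloor n/2\rfloor$ degrees of freedom.
4. Make one of the following releases.
   - *P-value version.* Release $T^\epsilon=T+\Delta\zeta$, whose sign estimates that of $\beta_j$, and the p-value $\min\{1,G(|T^\epsilon|)\}$.
   - *Decision version at level $\alpha$.* Reject if $|T|+\Delta\zeta>q$, where $G(q)=\alpha$, and release only the decision. Take $q=\infty$ if there is no solution.

**Theorem 1.** *Each version of Algorithm 1 is $\epsilon$-DP.*

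*Proof.* Fix $c$ and a sign. Lemma 2 gives $V(S\setminus\{i\})\le V(S)\le V(S\setminus\{i\})+2\delta$ for admissible sets.

Let $D$ and $D'$ differ in row $i$. Suppose that $L(D)>-a$, with the maximum attained at $S=S_m(D)$. Since $F\le a$, we have $3(n-|S|)+m<2a\sqrt n$. By Lemma 1, $S\setminus\{i\}$ is contained in $S'=S_{m+1}(D')$. Every set between these two arises from $S'$ by at most $a\sqrt n+1$ deletions, and is therefore admissible. Hence

$$V(S')\ge V(S\setminus\{i\})\ge V(S)-2\delta,$$

and so $L(D')\ge L(D)-2\delta-n^{-1/2}=L(D)-\Delta$. This also holds when $L(D)=-a$. By symmetry, $L_+$ and $L_-$ have sensitivity at most $\Delta$, and so does the median $T$.

The p-value version is now $\epsilon_2$-DP given $c$, by (2). In the decision version, the threshold $(q-|T|)/\Delta$ moves by at most one between neighbors. This changes either tail probability of $\zeta$ by a factor of at most $e^{\epsilon_2}$. Composition with step 1 completes the proof. ∎

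## 4 Theoretical Properties

We treat the type I error first, then the type II error, and then optimality. The three theorems are proved in Sections S2–S4.

### 4.1 Type I error for arbitrary designs

**Theorem 2.** *Let $n\ge n_0$. For every design $X$, every $\sigma>0$, every $\beta$ with $\beta_j=0$ and every $\alpha\in(0,1)$, the decision version rejects with probability at most $\alpha$, and the p-value is at most $\alpha$ with probability at most $\alpha$.*

### 4.2 Asymptotic power

From now on $\epsilon$ is fixed and $n\to\infty$. The design and $p$ may vary with $n$. Compute $u$ from the full design, and put $w_i=\sqrt n|u_i|$ and $w_{\max}=\max_iw_i$. Define

$$\Psi(c)=\sum_{i:\,w_i>0}\exp\Big(-\frac{c^2}{2w_i^2}\Big),\qquad c_n=\inf\{c\ge0:\Psi(c)\le1\}.\tag{3}$$

**Assumption A1.** *$X$ has full column rank, and its leverages are at most $n^{-4/5}$.*

**Assumption A2.** *$c_n\ge w_{\max}\log\log n$.*

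A2 says that the largest scores are not determined by a handful of rows. Together the assumptions give

$$1\le w_{\max}\le n^{1/10},\qquad \log\log n\le c_n\le n^{1/10}\sqrt{2\log n},\qquad \Psi(c_n)=1 .$$

Let $\mu=\langle u,X\beta\rangle/\sigma$, which is $\beta_j$ divided by the standard deviation of its least squares estimator. Write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. Put $z=\bar\Phi^{-1}(\alpha/2)$ and

$$\lambda_\alpha(\mu)=\Phi(z-\mu)-\Phi(-z-\mu),\qquad \kappa_\alpha(\mu)=\tfrac12\mu\{\varphi(z-\mu)-\varphi(z+\mu)\}.$$

The ordinary $t$-test has type II error $\lambda_\alpha(\mu)+O(1/n)$. We call a sequence *negligible* if it is $O(n^{-k})$ for every $k$.

**Theorem 3.** *Assume A1 and A2. Let $d_n=4vc_n^2$, with $v=v_{\rm geo}$ for the decision version and $v=v_{\rm st}$ for the p-value version. The type II error at level $\alpha$ equals*

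$$\lambda_\alpha(\mu)+\kappa_\alpha(\mu)\frac{d_n}n+o\Big(\frac{d_n}n\Big),\tag{4}$$

*uniformly in $\beta$, in $\sigma$, and in $\alpha$ in compact subsets of $(0,1)$. The type II error is negligible uniformly over $|\mu|\ge\log n$.*

Expression (4) equals $\lambda_\alpha(\mu\sqrt{1-d_n/n})+o(d_n/n)$. Since $\mu$ scales as the square root of the sample size, privacy has the effect of discarding $d_n$ observations. The last assertion of the theorem covers every fixed alternative, as long as the standard error decreases like some power of $n$.

### 4.3 Optimality

Fix $\mu>0$. Take any $\sigma>0$ and any $\beta^0$ with $\beta^0_j=0$. Let $P_0$ be the law of $y=X\beta^0+\sigma Z$, and let $P_\pm$ be the laws of $y=X\beta^0+\sigma(Z\pm\mu u)$. The latter are regression models with standardized effects $\pm\mu$. For a test at level $\alpha$, write $\bar\lambda_\alpha$ for the average of its type II errors under $P_+$ and $P_-$.

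**Theorem 4.** *Assume A1 and A2. The procedures below may depend on $X$, $\beta^0$, $\sigma$ and $\mu$, and need only be $\epsilon$-DP with respect to changes in one response.*

*(i) Every sequence of tests with size at most $\alpha$ under $P_0$ satisfies*

$$\liminf_{n\to\infty}\ \frac n{c_n^2}\cdot\frac{\bar\lambda_\alpha-\lambda_\alpha(\mu)}{\kappa_\alpha(\mu)}\ \ge\ 4v_{\rm geo}.$$

*(ii) Every sequence of p-values that are valid under $P_0$ satisfies, for all $0<\alpha_1<\alpha_2<1$,*

$$\liminf_{n\to\infty}\ \sup_{\alpha_1\le\alpha\le\alpha_2}\ \frac n{c_n^2}\cdot\frac{\bar\lambda_\alpha-\lambda_\alpha(\mu)}{\kappa_\alpha(\mu)}\ \ge\ 4v_{\rm st}.$$

Both constants in Theorem 3 are therefore optimal. In particular, no private p-value matches the best private decisions throughout an interval of levels, however short the interval.

## 5 Illustrations

For a single mean, or for the difference between two groups of equal size, every $w_i$ equals one. Then $c_n=\sqrt{2\log n}$, and both assumptions hold.

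Next consider a slope in a model with an intercept and a fixed number of nondegenerate jointly Gaussian predictors, drawn independently across rows. Uniformly in $i$, we have $w_i=|G_i|+O_P(n^{-1/3})$, where the $G_i$ are independent standard normals. Since $\mathbb E\exp\{-c^2/(2G_i^2)\}=e^{-c}$, the sum of these independent bounded terms at $c=s\log n$ tends in probability to zero if $s>1$, and to infinity if $s<1$. The error in $w_i$ is absorbed as in the proof of Lemma 3 below. Hence $c_n/\log n\to1$ in probability. Also, $w_{\max}=O_P(\sqrt{\log n})$ and the largest leverage is $O_P(\log n/n)$, so A1 and A2 hold with probability tending to one.

Up to a factor $1+o(1)$, the numbers of observations lost are as follows.

| Design | Decision | P-value |
|---|---|---|
| One mean, or two equal groups | $4\log n/\sinh^2(\epsilon/2)$ | $8v_{\rm st}\log n$ |
| Gaussian predictors | $2\log^2n/\sinh^2(\epsilon/2)$ | $4v_{\rm st}\log^2n$ |

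The ratio of the two costs, $v_{\rm st}/v_{\rm geo}$, does not depend on the design. By (1), it tends to one as $\epsilon\to0$ and grows like $2^{-5/3}e^{\epsilon/3}$ as $\epsilon\to\infty$.

## 6 Choosing $c$ With a Vanishing Share of the Privacy Budget

The ideal level $c_n$ depends on the confidential design. We estimate it by subsample and aggregate (Nissim, Raskhodnikova and Smith, 2007). Chen, Pasupathy and Awan (2026) likewise spend a vanishing share of their budget on a clipping range.

**Algorithm 2.** Put $M=\lceil\log^3n\rceil$ and $\eta=(\log\log n)^{-1/2}$.

1. Assign the rows independently and uniformly to $M$ blocks.
2. From the design of block $l$, compute the unit residual $u^{(l)}$ and the weights $w_i^{(l)}=\sqrt{n/M}\,|u^{(l)}_i|$. Apply (3) to these weights, and round up to an integer $C_l$. Put $C_l=0$ if the block is rank deficient.
3. Draw $k\in\{0,\dots,n\}$ with probability proportional to $\exp\{-\epsilon_1\ell(k)/2\}$, where $\ell(k)=\max(\#\{l:C_l<k\},\#\{l:C_l>k\})$. Return $c=(1+5\eta)k$.

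One row affects only one $C_l$, so the algorithm is $\epsilon_1$-DP.

**Lemma 3.** *Under A1 and A2, we have $(1+2\eta)c_n\le c\le(1+o(1))c_n$ outside an event of negligible probability.*

*Proof.* Let $\Lambda=\exp\{(\log\log n)^{3/2}/2\}$, which outgrows every power of $\log n$. A2 gives $\eta c_n^2/(2w_i^2)\ge\log\Lambda$. Comparing terms with those of $\Psi(c_n)=1$, we obtain

$$\Psi((1+\eta)c_n)\le1/\Lambda,\qquad \Psi((1-\eta)c_n)\ge\Lambda.\tag{5}$$

Orthonormalize the columns of $X$ with column $j$ last, and call the resulting rows $\tilde x_i$. Let $E_l=M\sum_{i\in\text{block }l}\tilde x_i\tilde x_i^\top-I$. Then $\mathbb E\|E_l\|_F^2\le M\sum_i\|\tilde x_i\|^4\le Mn^{-3/5}$, and reassigning row $i$ changes $\|E_l\|_F$ by at most $M\|\tilde x_i\|^2$. By the bounded differences inequality, $\max_l\|E_l\|_F\le n^{-2/7}$ except with negligible probability.

On this event, the residual of $u$ on the other columns within a block has entries $u_i+O(n^{-2/5-2/7})$ and squared length $\{1+O(n^{-2/7})\}/M$. Thus $w_i^{(l)}=w_i+O(n^{-1/6})$. With either set of weights, the rows having $w_i<1/\log n$ contribute $o(1)$ in total to the sum in (3) at any argument exceeding one. For the other rows, $w_i^{(l)}/w_i=1+o(\eta)$.

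By (5), every block's sum at $(1+2\eta)c_n$ is therefore $o(1)$. Its sum at $(1-2\eta)c_n$ is at least its share of $\Psi((1-\eta)c_n)$, less $o(1)$. That share is a sum of independent $[0,1]$ variables with mean at least $\Lambda/M$. By Chernoff's bound, it exceeds two except with negligible probability. So all the $C_l$ lie in $[(1-2\eta)c_n,\,(1+2\eta)c_n+1]$.

A median of the $C_l$ has loss at most $M/2$, whereas any $k$ outside their range has loss $M$. Such a $k$ is selected with probability at most $(n+1)e^{-\epsilon_1M/4}$, which is negligible. Finally, $(1+5\eta)(1-2\eta)\ge1+2\eta$ for large $n$. ∎

An analyst who doubts A2 or normality can instead fix $c=n^{1/4}$, and Theorems 1 and 2 remain true. If the full dataset is $2K$-regular, then $|\xi_i|\le n/(4K)<c$, so $W=0$ and $\Pi=o(1)$. Whenever this regularity holds with probability tending to one, $T^\epsilon-[t]_a\to0$ in probability. The test then inherits the first-order behavior of the $t$-test, whatever the error distribution.

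## 7 Concluding Remarks

The cost of a private significance test is governed by the largest score and by the form of the release. Protecting the predictors, estimating nuisance parameters and doing without bounds add nothing to its leading term.

The sharp constants require Gaussian errors, fixed $\epsilon$, and A1 and A2, which force $p<n^{1/5}$. We chose the tuning constants for ease of proof. As a result $n_0$ is very large and convergence is slow, and we make no claim about the algorithms at moderate sample sizes. Practical tuning remains open, as do the exact constants for heavy-tailed designs and for $\epsilon$ decreasing with $n$.

## Supplementary Material

### S1 Proof of Lemma 2

All error terms in this proof are uniform in the data, $p$ and $c$. Primes refer to $S\setminus\{i\}$, and $\rho=4/K=O(n^{-4/5})$.

Let the columns of $B$ be an orthonormal basis for the columns of $X_S$ other than $j$. Write $B_k$ for its rows, and put $h=\|B_i\|^2$. Every row of $[B,u,f]$ has squared length at most $\rho$.

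After row $i$ is deleted, the residual of $u$ on $B$ has entries $u_k+\langle B_k,B_i\rangle u_i/(1-h)$. Its squared length is $1-u_i^2/(1-h)$, and its inner product with $f$ is $-u_if_i/(1-h)$. Normalizing it gives $u'$. The same calculation for the residual of $f$ on $[B,u]$ gives $f'$. Hence, for $k\ne i$,

$$|u_k'-u_k|+|f_k'-f_k|=O(\rho^{3/2}),\qquad \xi_k'-\xi_k=O(n\rho^2)=O(n^{-3/5}).\tag{6}$$

Put $A=\langle u,y_S\rangle$ and $R=\langle f,y_S\rangle$. The same formulas give $R'=(1+O(\rho))R$ and $A'=(1+O(\rho))A-(1+O(\rho))Ru_if_i$. Since $t=\sqrt\nu A/R$ and $|\xi_i|\le n\rho$,

$$t'=(1+O(\rho))\,t-\xi_i/\sqrt n+o(n^{-1/2}).\tag{7}$$

If $\Pi$ and $\Pi'$ are both at least $2a$, then $F_\pm=F'_\pm=-a$ and we are done. Otherwise $\min(N,N')\le\sqrt{2a}\,n^{11/20}$.

The function $\log\chi$ is $2a$-Lipschitz, so (6) gives $\chi(\xi_k')/\chi(\xi_k)=1+O(an^{-3/5})$. It follows that $|N-N'|\le2$, and that

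$$|Q-Q'|\le\rho+O(\rho^2+\rho an^{-3/5})\max(N,N')=O(\rho).$$

Therefore $|\Pi-\Pi'|=O(a^2\rho+\sqrt a\,n^{-11/20})=o(n^{-1/2})$.

If $g(\xi_k)$ or $g(\xi'_k)$ is nonzero, then $|\xi_k|\ge c+1$ by (6). At most $N$ indices have this property. Since $Nn^{-3/5}=o(1)$, we obtain $W'=W-g(\xi_i)+o(1)$ and $\rho|W|\le Nn\rho^2=o(1)$. With (7), this yields

$$\tilde t'=(1+O(\rho))\,\tilde t-\frac{\xi_i-g(\xi_i)}{\sqrt n}+o(n^{-1/2}).$$

Now $|\xi_i-g(\xi_i)|\le c+2$. Also, $|[(1+r)x]_a-[x]_a|\le2a|r|$ for all $x$ and all $|r|\le1/2$. Thus $|F_\pm-F'_\pm|\le(c+2+o(1))/\sqrt n\le\delta$. ∎

### S2 Proof of Theorem 2

Condition on $c$, which is independent of $Z$. It suffices to show that

$$\Pr\{|T|>x\}\le\Pr\{|t_0|>x\}+\exp(-n^{1/6})\qquad(x\ge0).\tag{8}$$

Indeed, in either version the conditional rejection probability is a nondecreasing function of $|T|$ with values in $[0,1]$. For the p-value version, this holds because staircase noise is symmetric and unimodal. Integrating (8) then bounds the rejection probability by $G(q)=\alpha$. Since $|T|\le a$, we may assume $x<a$.

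*Reduction to one subset.* Let $S^*$ be the largest set that is $K$-regular for $X$ alone. It is nonrandom and contains every $S_m$. A term exceeding $-a$ in the definition of $L_\pm$ requires $|S_m|>n-a\sqrt n$. So $T=0$ unless $S^*$ exists and $|S^*|>n-a\sqrt n$, which we now assume.

Compute all quantities on $S^*$, where $\nu\ge n/2$. Then $t=U/s$, where $U\sim N(0,1)$ and $\nu s^2\sim\chi^2_\nu$. The vector $f$ is uniform on the unit sphere of a $\nu$-dimensional subspace, and $U$, $s$ and $f$ are independent.

The standard bounds $\Pr\{|f_i|>r\}\le2e^{-\nu r^2/2}$ and $\Pr\{s>2\}\le e^{-\nu/2}$ show that $\max_if_i^2\le1/K$ and $s\le2$, except with probability at most $\exp(-n^{1/6})$. On this event $S^*$ is $(K/2)$-regular, so every set obtained from it by at most $a\sqrt n$ deletions is admissible. The monotonicity of $V_\pm$ gives $L_\pm\le F_\pm(S^*)$. Hence, on this event,

$$\pm T>x\quad\Longrightarrow\quad\pm(t-W/\sqrt n)-\Pi>x.\tag{9}$$

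*An exponential inequality.* We claim that

$$\mathbb E\exp(\theta W/\sqrt n-\theta^2Q)\le1\qquad(|\theta|\le6a).\tag{10}$$

The sphere has Ricci curvature $\nu-2$, and so satisfies the logarithmic Sobolev inequality with that constant (Bakry and Émery, 1985). By Bobkov, Gentil and Ledoux (2001), every continuous function $H$ on it then satisfies

$$\mathbb E\exp\Big[\inf_{f'}\big\{H(f')+\tfrac{\nu-2}2d(f,f')^2\big\}\Big]\le\exp\{\mathbb EH(f)\},$$

where $d$ is geodesic distance. The inequality remains true with the smaller cost $\nu\|f-f'\|^2/4$.

Take $H=\theta W/\sqrt n$, which is odd in $f$ and so has mean zero. With $r=\sqrt\nu(f'-f)$, the expression in braces becomes

$$H(f)+\sum_i\Big[\frac\theta{\sqrt n}\{g(\xi_i+\sqrt n\,u_ir_i)-g(\xi_i)\}+\frac{r_i^2}4\Big].$$

Each summand is at least $-|\theta u_ir_i|+r_i^2/4\ge-\theta^2u_i^2$.

If $|\xi_i|\le c+1$, the summand is nonnegative. To see this, note that the difference of the $g$ terms vanishes unless $|r_i|\ge1/(\sqrt n|u_i|)$. In that case $|r_i|\ge4|\theta u_i|$, because $4|\theta|\sqrt n\,u_i^2\le24a\sqrt n/K\le1$. The infimum is therefore at least $H(f)-\theta^2Q$, which proves (10).

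*Conclusion.* Fix $s\le2$, and put $\theta=s\varphi(sx)/\bar\Phi(sx)$. The bound $\varphi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$ gives $\theta\le6a$, and hence $\Pi\ge a^2Q\ge\theta Q$. Since $\log\bar\Phi$ is concave, the conditional probability of the right side of (9), given $s$ and $f$, satisfies

$$\bar\Phi\big(s(x\pm W/\sqrt n+\Pi)\big)\le\bar\Phi(sx)\exp(\mp\theta W/\sqrt n-\theta^2Q).$$

Average over $f$ using (10), then over $s$, and add the two signs. The result is at most $2\mathbb E\bar\Phi(sx)$, the two-sided Student tail with $\nu$ degrees of freedom. Student tails decrease as the degrees of freedom increase (Pinelis, 2011), so (8) follows. ∎

### S3 Proof of Theorem 3

We may condition on a value of $c$ in the range given by Lemma 3. Then

$$\tau^2:=\Delta^2\operatorname{Var}\zeta=(1+o(1))\,d_n/n,\qquad 1/n=o(\tau^2),\qquad \Delta=O(n^{-1/3}),$$

and consequently $q\to z$. Compute all quantities on the full dataset. Now $t=(U+\mu)/s$, with $U$, $s$ and $f$ as in Section S2.

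*Clipping is rare.* Let $P_X$ be the hat matrix, so that $\sqrt\nu f_i=\{Z_i-(P_XZ)_i\}/s$. Except with negligible probability,

$$\max_i|Z_i|\le\log n,\qquad \max_i|(P_XZ)_i|\le n^{-2/5}\log n,\qquad |s-1|\le n^{-1/3}.$$

Then $\sqrt\nu|f_i|\le2\log n$ and $|\xi_i|\le w_i|Z_i|+1$ for all $i$. Because $\eta c_n\ge1$, the count $J=\#\{i:|\xi_i|>c\}$ is then at most $\#\{i:w_i|Z_i|>(1+\eta)c_n\}$.

The latter count is a sum of independent indicators, and its mean is at most $1/\Lambda$ by (5). It is therefore at least $k$ with probability at most $\Lambda^{-k}$. So $\Pr\{J\ge1\}\le2/\Lambda$, and the event

$$\mathcal G=\Big\{\max_i\sqrt\nu|f_i|\le2\log n,\quad J\le\log n,\quad|\Delta\zeta|\le n^{-1/4}\Big\}$$

fails with negligible probability. This event depends only on $(f,\zeta)$ and is invariant under $(f,\zeta)\mapsto(-f,-\zeta)$.

On $\mathcal G$, the full dataset is $2K$-regular by A1. Moreover,

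$$|W|\le2w_{\max}(\log n)^2\,1_{\{J\ge1\}},\qquad Q\le\frac{w_{\max}^2\log n}n1_{\{J\ge1\}}+n^{-2},\qquad N\le\log n+1 .$$

Since $\Lambda$ outgrows all powers of $\log n$, we get $\mathbb E[(W^2/n+\Pi)1_{\mathcal G}]=o(\tau^2)$.

Put $Y=(\Delta\zeta-W/\sqrt n)1_{\mathcal G}$ and $\Pi_0=\Pi1_{\mathcal G}$. The pair $(Y,\Pi_0)$ is independent of $t$, and both components are bounded by a deterministic $o(1)$. Also, $Y$ is symmetric, and

$$\mathbb EY^2=(1+o(1))\tau^2,\qquad \mathbb E|Y|^3=o(\tau^2),\qquad \mathbb E\Pi_0=o(\tau^2).\tag{11}$$

*Expansion.* In either version, the type II error is $\Pr\{|T+\Delta\zeta|\le q\}$ up to a negligible term. For the decision version, symmetry of $\zeta$ bounds the discrepancy by $\Pr\{\Delta\zeta<-q\}$.

On $\mathcal G$ we have $|T-[\tilde t]_a|\le\Pi$, and truncation at $a\to\infty$ does not affect the comparison with $q$. Up to negligible terms, the type II error therefore lies between the two probabilities $\Pr\{|t+Y|\le q\mp\Pi_0\}$. Both are negligible when $|\mu|\ge\log n$, which proves the last assertion of the theorem.

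Both $\mathbb E(s-1)$ and $\mathbb E(s-1)^2$ are $O(1/n)$. Hence

$$\Pr\{t\le x\}=\mathbb E\Phi(sx-\mu)=\Phi(x-\mu)+O(1/n),$$

uniformly in $\mu$ and in bounded $x$. With $A(q,\mu)=\Phi(q-\mu)-\Phi(-q-\mu)$, the type II error is thus $\mathbb EA(q,\mu+Y)+o(\tau^2)$.

The derivatives of $A$ are bounded. By (11) and Taylor's theorem, replacing $Y$ with an $N(0,\tau^2)$ variable changes this expectation by $o(\tau^2)$. Writing $r=\sqrt{1+\tau^2}$, we find that the type II error is

$$A(q/r,\mu/r)+o(\tau^2).$$

The same calculation, applied to $G(q)=\alpha$, gives $A(q/r,0)=1-\alpha+o(\tau^2)$. So $q/r=z+o(\tau^2)$, and the type II error is $\lambda_\alpha(\mu/r)+o(\tau^2)$. Finally, $\kappa_\alpha(\mu)=-\mu\lambda_\alpha'(\mu)/2$, and both $\mu\lambda'_\alpha(\mu)$ and $\mu^2\lambda''_\alpha(\mu)$ are bounded. Expanding in $r$ gives (4). ∎

### S4 Proof of Theorem 4

Work under $P_0$, regard each procedure as a function of $Z$, and put $U=\langle u,Z\rangle$. Fix $\omega\in(0,1)$, and let $\Delta_0=2(1-\omega)c_n/\sqrt n$, which tends to zero. The next lemma shows that a private procedure must also conceal shifts of $U$ of size $\Delta_0$.

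**Lemma 4.** *Let $\psi:\mathbb R^n\to[0,1]$ be measurable, with $b\psi(Z)\le\psi(Z')$ whenever $Z$ and $Z'$ differ in one coordinate. Put $\bar\psi(x)=\mathbb E[\psi(Z)\mid U=x]$. Then*

$$b\bar\psi(x)\le\bar\psi(x+r)+o(1),$$

*uniformly in $\psi$, in $|r|\le\Delta_0$, and in $x$ in a bounded set.*

*Proof.* Adding $r/u_i$ to $Z_i$ adds $r$ to $U$. For $u_i\ne0$, define

$$h_i^\pm(y)=\min\{1,\ \varphi(y\pm r/u_i)/\varphi(y)\}.$$

The two variables $h_i^\pm(Z_i)$ have the same mean,

$$m_i=2\bar\Phi\big(|r|/(2|u_i|)\big)\ge2\bar\Phi\big((1-\omega)c_n/w_i\big).$$

We have $\bar\Phi((1-\omega)y)e^{y^2/2}\to\infty$ as $y\to\infty$. Thus A2 and $\Psi(c_n)=1$ imply $\sum_im_i\to\infty$, uniformly in $r$.

By A1, the indices with $u_i\neq0$ can be split into two groups, each with $\sum u_i^2\ge1/3$. Let $I$ be the group with the larger sum of the $m_i$, and call that sum $m$. The variables $H^\pm=m^{-1}\sum_{i\in I}h_i^\pm(Z_i)$ have mean one and variance at most $1/m$.

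Given $U=x$, the density of $Z_I$ relative to its unconditional law is at most $\sqrt3\,\varphi(0)/\varphi(x)$. Therefore $\mathbb E[\,|H^\pm-1|\mid U=x]=o(1)$, uniformly for bounded $x$.

Next, $h_i^+(y)\varphi(y)=h_i^-(y+r/u_i)\varphi(y+r/u_i)$. Translation of coordinate $i$ by $r/u_i$ maps the hyperplane $U=x$ onto $U=x+r$ and preserves surface measure. Apply the hypothesis on $\psi$ to this translation, and sum over $i\in I$. This gives

$$b\,\varphi(x)\,\mathbb E[\psi H^+\mid U=x]\le\varphi(x+r)\,\mathbb E[\psi H^-\mid U=x+r].$$

Since $\varphi(x+r)/\varphi(x)\to1$ uniformly, the lemma follows. ∎

Now let $\psi$ be the rejection probability of a test with size at most $\alpha$. The likelihood ratio of $(P_++P_-)/2$ to $P_0$ is $\ell(U)$, where $\ell(x)=e^{-\mu^2/2}\cosh(\mu x)$. The size constraint gives

$$\bar\lambda_\alpha-\lambda_\alpha(\mu)\ge\int\{1_{\{|x|>z\}}-\bar\psi(x)\}\{\ell(x)-\ell(z)\}\varphi(x)\,dx .$$

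The integrand is nonnegative, and $\ell'(z)\varphi(z)=\kappa_\alpha(\mu)$. Fix a positive integer $J$, and retain only the points $x=\pm(z+\Delta_0s)$ with $|s|\le J$. Uniformly for $\alpha$ in compact subsets of $(0,1)$,

$$\frac{\bar\lambda_\alpha-\lambda_\alpha(\mu)}{\kappa_\alpha(\mu)\Delta_0^2}\ge\sum_\pm\int_{-J}^J|s|\,\big|1_{\{s>0\}}-\bar\psi(\pm(z+\Delta_0s))\big|\,ds-o(1).\tag{12}$$

*Part (i).* Fix a sign, and let $E(s)$ be the factor multiplying $|s|$ in (12). For $r\in(0,1)$, put $A=E(r-1)$ and $B=E(r)$. Lemma 4 applies to both $\psi$ and $1-\psi$. It gives

$$A+bB\ge b-o(1),\qquad B+bA\ge b-o(1).$$

Iterating it gives $E(r-1-k)\ge b^kA-o(1)$ and $E(r+k)\ge b^kB-o(1)$ for $0\le k<J$.

Sum $|s|E(s)$ over these $2J$ points. Apart from $o(1)$ and a tail that tends to zero uniformly as $J\to\infty$, the sum is at least

$$\sum_{k\ge0}b^k\{(1-r+k)A+(r+k)B\}=\frac{(1-r)(A+bB)+r(B+bA)}{(1-b)^2}\ge\frac{v_{\rm geo}}2-o(1).$$

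Integrate over $r$ and add the two signs. Letting $n\to\infty$, then $J\to\infty$, and finally $\omega\to0$ proves (i).

*Part (ii).* Let $P$ be the p-value, and put $Y=\bar\Phi^{-1}(P/2)$. The level-$\alpha$ test rejects when $Y\ge z$. Let $\mathcal I$ be the interval of values of $z$ corresponding to $[\alpha_1,\alpha_2]$.

Consider the experiment in which $U$ is uniform on $\mathcal I\cup(-\mathcal I)$, while $Z$ keeps its conditional law given $U$. In this experiment, put $\zeta_n=(Y-|U|)/\Delta_0$.

Average (12) over $z\in\mathcal I$, and substitute $x=z+\Delta_0s$ for $z$. The ends of the interval contribute $o(1)$. Given $|U|=x$, the factor multiplying $|s|$ is the probability that $\zeta_n<-s$ when $s>0$, and the probability that $\zeta_n\ge-s$ when $s<0$. Integrating over $s$ gives

$$\sup_{\alpha_1\le\alpha\le\alpha_2}\frac{\bar\lambda_\alpha-\lambda_\alpha(\mu)}{\kappa_\alpha(\mu)\Delta_0^2}\ge\mathbb E\min(\zeta_n^2,J^2)-o(1).\tag{13}$$

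Pass to a subsequence along which the left side tends to its lower limit and $\zeta_n$ converges in law on $[-\infty,\infty]$, say to $\zeta_\infty$. Letting $J\to\infty$ shows that the lower limit is at least $\mathbb E\zeta_\infty^2$. If $\zeta_\infty$ is infinite with positive probability, we are done.

Otherwise, let $k:\mathbb R\to[0,1]$ be continuous with compact support, and let $|r|\le1$. For each $x\in\mathcal I$, the function $\psi(Z)=\mathbb E[k((Y-x)/\Delta_0)\mid Z]$ satisfies the hypothesis of Lemma 4. Use that lemma to move $|U|$ from $x$ to $x+r\Delta_0$, and average over $x$ and the sign of $U$. The result is

$$b\,\mathbb Ek(\zeta_n)\le\mathbb Ek(\zeta_n+r)+o(1).$$

Hence $\zeta_\infty$ satisfies (2). The theorem of Geng and Viswanath stated in Section 2 gives $\mathbb E\zeta_\infty^2\ge v_{\rm st}$. Letting $\omega\to0$ proves (ii). ∎

## References

Acharya, J., Sun, Z. and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*.

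Alabi, D. and Vadhan, S. (2022). Hypothesis testing for differentially private linear regression. arXiv:2206.14449.

Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.

Avella-Medina, M. (2021). Privacy-preserving parametric inference: a case for robust statistics. *J. Amer. Statist. Assoc.* 116.

Awan, J. and Slavković, A. (2018). Differentially private uniformly most powerful tests for binomial data. *NeurIPS*.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Barrientos, A. F., Reiter, J. P., Machanavajjhala, A. and Chen, Y. (2019). Differentially private significance tests for regression coefficients. *J. Comput. Graph. Statist.* 28. arXiv:1705.09561.

Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80, 669–696.

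Brown, G., Hayase, J., Hopkins, S., Kong, W., Liu, X., Oh, S., Perdomo, J. C. and Smith, A. (2024). Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.

Brown, G., Hopkins, S. B. and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250.

Brown, G., Linder, E., Majid, M. and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

Canonne, C. L., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

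Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inform. Theory* 62. arXiv:1212.1186.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.

Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.

Kazan, Z., Shi, K., Groce, A. and Bray, A. (2023). The test of tests: a framework for differentially private hypothesis testing. *ICML*.

Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

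Peña, V. and Barrientos, A. F. (2025). Differentially private hypothesis testing with the subsampled and aggregated randomized response mechanism. *Statistica Sinica* 35.

Pinelis, I. (2011). Monotone tail and moment ratio properties of Student's family of distributions. arXiv:1101.3289.

Raskhodnikova, S. and Smith, A. (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. *FOCS*.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
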